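\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{lemma}{\textbf{Lemma}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Bit Error Tolerance of Wireless Federated Learning:\\ Tight Convergence Analysis and Optimal Decoding Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clients in wireless federated learning (FL) can save energy by stopping their channel decoders early, which leaves bit errors in the downloaded model. For non-convex losses, Qu, Mao, Song, and Tsui showed that the error-free rate $\mathcal{O}(1/\sqrt T)$ is preserved if the bit error rate (BER) in round $r$ decays as $r^{-2}$. Analyses based on the mean square model error allow $r^{-1/2}$. This paper shows that the exact exponent for the server's model, under the same training procedure, is $1/4$. We prove a convergence bound that needs neither independent bit errors nor a limit of one error per parameter. For every joint law of rare errors that is memoryless across rounds, its channel term is attained up to an absolute constant. For $D$ parameters and independent errors at BER $b$, the worst-case error floor scales as $\min\{Db,(Db)^2\}$. We also give a necessary and sufficient condition for an arbitrary BER schedule to preserve the error-free rate. With one local step and only a BER bound known, no server-side algorithm has a floor of smaller order as $b\to0$. Under a logarithmic model of decoding cost, the $r^{-1/4}$ schedule is optimal to leading order and uses one eighth of the iterations of the $r^{-2}$ schedule.
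\end{abstract}

\section{Introduction}

\subsection{Motivation}
Federated learning (FL) trains a shared model while the data remain on the clients \cite{mcmahan}. Over a wireless network, each client must decode a large model in every round, and it does so on battery power. Qu, Mao, Song, and Tsui \cite{qu} estimated that this decoding can cost as much energy as local training. They proposed to run fewer iterations of the low-density parity-check (LDPC) decoder and to accept some bit errors. The saving is then limited by the bit error rate (BER) that training can tolerate.

Several works give sufficient conditions. Strongly convex FL over a noisy downlink was studied in \cite{amiri,wei}, and uplink and downlink bit errors were compared in \cite{qu2}. For non-convex losses, $R$ rounds and $T$ local steps in total, the main theorem of \cite{qu} has a channel term proportional to $T^{-1/2}\sum_r b_r(1-b_r)^{N-1}$, where $b_r$ is the BER in round $r$ and $N$ is the word length. It assumes independent bit errors and at most one error per parameter, and it leads to the rule $b_r\propto(r+1)^{-2}$. Upadhyay and Hashemi \cite{upadhyay} bounded the effect of zero-mean downlink noise by its time-averaged mean square. Qin \emph{et al.} \cite[Thm.~1]{qin} recently obtained such a bound for arbitrary, possibly biased, distortion. Applied to the system of \cite{qu}, it preserves the rate $\mathcal O(1/\sqrt T)$ when $\sum_r b_r=\mathcal O(\sqrt R)$. This is the weakest sufficient condition we know of in the literature. In a related model of perturbed stochastic gradient descent (SGD), the analysis of \cite{kong} likewise admits $\mathcal O(\sqrt T)$ forward perturbations of constant size. A separate line of work redesigns the broadcast and relies on models stored at the clients \cite{zhang,hu,qin}.

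The mean square error overstates the damage done by bit errors for two reasons. First, the bias of a local update is controlled by the \emph{first} moment of the distortion, which is far below its root mean square when errors are rare. Second, the server moves slowly, so it responds only to an average of the distortion over many rounds. We keep the training procedure of \cite{qu} and show that accounting for these two effects gives a tight bound.

Our proofs draw on several known ideas. It is standard that a gradient bias enters non-convex bounds through its square \cite{ajalloeian}. Our upper bound uses a virtual sequence, as in perturbed iterate analysis \cite{mania}. It is closest to Koloskova \emph{et al.} \cite{koloskova}, who restart the virtual sequence periodically to handle correlated additive noise. We let the sequence forget continuously instead. The lower bound for arbitrary servers uses two indistinguishable instances, as in robust estimation \cite{chen} and in optimization with adversarial gradients \cite{sangsiri}.

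\subsection{Contributions}
This paper determines how much downlink error the FL system of \cite{qu} can tolerate.
\begin{itemize}
\item We bound the average squared gradient norm by a moving average of the error magnitudes (Theorem~\ref{thm:upper}). Errors may be arbitrarily dependent across bits and clients, and rounding is included. For each memoryless error law with small BER, a matching lower bound shows that this is the true worst-case channel term (Theorem~\ref{thm:lower}).
\item We characterize all BER schedules that preserve the rate $\mathcal O(1/\sqrt T)$ (Corollary~\ref{cor:iff}). For the server's model, the critical power law is $r^{-1/4}$. For the average client model used in \cite{qu}, it is $r^{-1/2}$. This yields the decoding schedule of least leading-order cost (Corollary~\ref{cor:energy}).
\item For one local step and small BER, we show that no server-side algorithm can reduce the order of the error floor when only a BER bound is known (Theorem~\ref{thm:minimax}). The bound matches in the BER and in the model dimension.
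\end{itemize}

\subsection{Organization}
Section~\ref{sec:model} describes the system. Section~\ref{sec:main} gives the convergence bounds, their converses and the decoding schedule. Section~\ref{sec:compare} compares them with earlier guarantees and states their limits, and Section~\ref{sec:conc} concludes. The longer proofs are in the Appendix.

\section{System Model and Decoding Cost}
\label{sec:model}
This section recalls the system of \cite{qu} and defines the error statistics used in the analysis. Table~\ref{tab:notation} collects the main symbols. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\begin{table}[t]
\caption{Main Symbols}
\label{tab:notation}
\centering
\begin{tabular}{|l|l|}
\hline
\textbf{Symbol}&\textbf{Meaning}\\ \hline
$K,\ D,\ N$& Numbers of clients, parameters, and bits per parameter\\ \hline
$R,\ E,\ T$& Rounds, local steps per round, and $T=RE$\\ \hline
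$\eta,\ L,\ \theta$& Learning rate, smoothness constant, and $\theta=\eta EL$\\ \hline
$M_r,\ q$& Range of the global model, and $q=1/(2^N-1)$\\ \hline
$b_r,\ \bar b$& BER bound in round $r$, and $\bar b=\frac1R\sum_{r<R}b_r$\\ \hline
$A_r,\ a_r$& Client averages of the distortion norm and of the normalized error norm\\ \hline
$H$& Exponential moving average with weight $\theta$\\ \hline
$G,\ \bar G$& Average squared gradient norms at the server and at the mean client model\\ \hline
\end{tabular}
\end{table}

\subsection{Wireless FL}
The goal is to minimize $f=\frac1K\sum_{k=1}^Kf_k$ over $\mathbb R^D$, starting from a given $\w_0$. In round $r=0,\dots,R-1$, the server holds $\w_r$, with range $M_r=\max(\w_r)-\min(\w_r)$. It rounds each parameter to the nearest grid point
\[
\min(\w_r)+jqM_r,\qquad j=0,\dots,2^N-1,\qquad q=\frac1{2^N-1},
\]
and broadcasts the $N$-bit binary expansion of $j$. As in \cite{qu}, the two endpoints of the grid and all uplink messages arrive without error. Client $k$ decodes a model $\w^k_{r,0}$ and runs
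\begin{equation}
\w^k_{r,e+1}=\w^k_{r,e}-\eta\nabla f_k(\w^k_{r,e};\xi^k_{r,e}),\qquad e=0,\dots,E-1,
\end{equation}
on mini-batches $\xi^k_{r,e}$. It uploads the change in its model, and the server sets
\begin{equation}
\w_{r+1}=\w_r+\frac1K\sum_{k=1}^K(\w^k_{r,E}-\w^k_{r,0}).
\label{eq:server}
\end{equation}
With $\bar\w_{r,e}=\frac1K\sum_k\w^k_{r,e}$, we consider two measures of convergence:
\begin{equation}
G=\frac1{R+1}\sum_{r=0}^{R}\Ex\|\nabla f(\w_r)\|^2,\qquad
\bar G=\frac1T\sum_{r=0}^{R-1}\sum_{e=0}^{E-1}\Ex\|\nabla f(\bar\w_{r,e})\|^2 .
\end{equation}
The first describes a uniformly chosen server model. The second is the quantity bounded in \cite{qu}.

\subsection{Decoding Errors}
For parameter $d$, client $k$ decodes $j\oplus z^k_{r,d}$ instead of $j$. Here $\oplus$ is bitwise exclusive or, and $z^k_{r,d}\in\{0,\dots,2^N-1\}$ is the \emph{error word}. Let $\bm\delta^k_r=\w^k_{r,0}-\w_r$. Since $|(j\oplus z)-j|\le z$,
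\begin{equation}
|\delta^k_{r,d}|\le M_r\varepsilon^k_{r,d},\qquad \varepsilon^k_{r,d}\triangleq q\left(z^k_{r,d}+\tfrac12\right),
\label{eq:eps}
\end{equation}
where the term $\frac12$ accounts for rounding. Define
\[
A_r=\frac1K\sum_k\|\bm\delta^k_r\|,\qquad a_r=\frac1K\sum_k\|\bm\varepsilon^k_r\|,\qquad a'_r=\frac1K\sum_k\|q\mathbf z^k_r\| .
\]
Then $A_r\le M_ra_r$ and $\max\{a'_r,q\sqrt D/2\}\le a_r\le a'_r+q\sqrt D/2$.

Let $\cF_r$ be the history up to and including the choice of the $r$-th broadcast, but before its decoding. We call the errors \emph{memoryless} if, for each $r$, the array $(z^k_{r,d})_{k,d}$ has a prescribed law and is independent of $\cF_r$. That law is arbitrary, so errors may cluster in frames or be shared by clients. This is the situation for a linear code with a symmetric message-passing decoder on a memoryless symmetric channel, where the law of the error pattern does not depend on the codeword \cite{richardson}.

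\subsection{LDPC Decoding Cost}
Decoding energy is proportional to the number of decoder iterations. The design guideline of \cite{qu} is that the number needed for a BER of $b$ grows logarithmically in $1/b$. For comparing schedules we therefore use the model
\begin{equation}
Q(b)=\alpha\ln(1/b)+\beta,
\label{eq:Q}
\end{equation}
where $\alpha>0$ and $\beta$ depend on the code and the channel. The convergence theorems do not use \eqref{eq:Q}.

\section{Tight Convergence Analysis and Decoding Design}
\label{sec:main}
We first bound the effect of bit errors from above, and then from below. The two bounds together determine the admissible BER schedules and the cheapest one among them.

\subsection{Effect of Bit Errors on the Convergence Rate}
\begin{assumption}[Smoothness]\label{as:smooth}
Each $\nabla f_k$ is $L$-Lipschitz, and $f(\w_0)-\inf f\le F$.
\end{assumption}
\begin{assumption}[Stochastic Gradients]
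Each mini-batch is drawn afresh, independently of the past and of the other clients. For all $\w$, the estimator $\nabla f_k(\w;\xi)$ has mean $\nabla f_k(\w)$ and variance at most $\sigma_L^2$.
\end{assumption}
\begin{assumption}[Dissimilarity]\label{as:dis}
For all $\w$, $\frac1K\sum_k\|\nabla f_k(\w)-\nabla f(\w)\|^2\le\sigma_G^2$.
\end{assumption}
\begin{assumption}[BER]\label{as:ber}
Given $\cF_r$, each bit at each client is wrong with probability at most $b_r$, where $b_r\le1/2$ is deterministic.
\end{assumption}
\begin{assumption}[Range]\label{as:range}
$\Ex M_r^2\le M^2$ for all $r<R$.
\end{assumption}

We impose smoothness on each $f_k$, as in \cite{qin} and in the analysis \cite{fedpaq} on which \cite{qu} builds; the statement in \cite{qu} mentions only $f$. Assumption~\ref{as:ber} replaces both the independence assumption and the one-error assumption of \cite{qu}. Assumption~\ref{as:range} relaxes the sure bound $M_r\le M$ used there.

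The first lemma shows the gap between the two moments of the error.

\begin{lemma}\label{lem:moments}
Let $\psi_r=\min\{Db_r,\sqrt{Db_r}\}$. Under Assumption~\ref{as:ber},
\[
\Ex[a'_r\mid\cF_r]\le\psi_r,\qquad \Ex[(a'_r)^2\mid\cF_r]\le Db_r .
\]
If all bits at all clients are flipped independently with probability $b_r$, then also $\Ex a'_r\ge\psi_r/3$, $\Ex(a'_r)^2\ge Db_r/(4K)$, and $\operatorname{Var}a'_r\le Db_r/K$.
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

Put $\theta=\eta EL$. For a random real sequence $x$, define
\begin{equation}
(Hx)_r=\theta\sum_{s=0}^{r-1}(1-\theta)^{r-1-s}x_s,\qquad
\|x\|_*^2=\frac1{R+1}\sum_{r=0}^R\Ex x_r^2 .
\end{equation}
A sequence defined only for $r<R$ is extended by zero. For vector sequences, $\|\cdot\|_*$ is applied to the Euclidean norms. The filter $H$ averages over about $1/\theta$ rounds. For $\theta\le1$ its weights are nonnegative and sum to at most one, so $\|Hx\|_*\le\|x\|_*$.

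\begin{lemma}\label{lem:descent}
Let Assumptions~\ref{as:smooth}--\ref{as:dis} hold, and let $\theta\le1/4$. For arbitrary distortions $\bm\delta^k_r$, which may depend on the past,
\begin{equation}
G\le B+14L^2\|HA\|_*^2,\qquad \bar G\le C\left(B+L^2\|A\|_*^2\right),
\label{eq:master}
\end{equation}
where
\[
B=\frac{3F}{\eta T}+\frac{2L\eta\sigma_L^2}{K}+14L^2\eta^2(E-1)\sigma_L^2+7L^2\eta^2(E-1)^2\sigma_G^2 .
\]
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

\begin{remark}
The term $B$ has the usual form of an error-free bound. For fixed $E$ and the learning rate $\eta=1/(L\sqrt T)$ of \cite{qu}, it is $\mathcal O(1/\sqrt T)$. Moreover,
$\|HA\|_*^2\le\|A\|_*^2\le\frac1{RK}\sum_{r,k}\Ex\|\bm\delta^k_r\|^2$.
Thus the channel term in \eqref{eq:master} never exceeds a constant multiple of the mean square term of \cite{upadhyay,qin}.
\end{remark}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:smooth}--\ref{as:range} hold, and let $\theta\le1/4$. Then
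\begin{align}
G&\le B+42L^2M^2\left(\|H\psi\|_*^2+\theta D\bar b+Dq^2/4\right),\label{eq:main}\\
\bar G&\le C\left(B+L^2M^2D(\bar b+q^2)\right).\label{eq:mainbar}
\end{align}
If the errors are memoryless, then also
\begin{equation}
G\le B+28L^2M^2\|Ha\|_*^2 .
\label{eq:mainlaw}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

Take a constant BER $b\le1/D$ and $\eta=1/(L\sqrt T)$, with the other parameters fixed. The bit errors then contribute $\mathcal O(b^2+b/\sqrt T)$ to \eqref{eq:main}. The corresponding term is of order $b\sqrt T$ in \cite{qu}, and of order $b$ in the mean square bounds.

\subsection{Matching Lower Bounds}
The quantity $\|Ha\|_*$ depends on the error law but not on the loss. It cannot be replaced by anything of smaller order, even for a single prescribed law.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,c>0$ with the following property. Let $D\ge4$, $q\le c_0$ and $\theta\ln D\le c_0$. Fix any memoryless error law satisfying Assumption~\ref{as:ber} with all $b_r\le c_0$. For every $M>0$, there is an instance with convex losses that satisfies Assumptions~\ref{as:smooth}--\ref{as:range} with $F=\sigma_L=\sigma_G=0$, so that $B=0$, and for which
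\begin{equation}
G\ge cL^2M^2\|Ha\|_*^2 .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

\begin{corollary}\label{cor:iid}
In the setting of Theorem~\ref{thm:lower}, let all bits be flipped independently with probability $b$, and let $\theta R\ge1$. The supremum of $G$ over instances with $B=0$ is, up to absolute constant factors,
\begin{equation}
L^2M^2\left(\min\{Db,(Db)^2\}+\frac{\theta Db}{K}+\frac{D}{4^N}\right).
\label{eq:iid}
\end{equation}
\end{corollary}
\begin{proof}
By \eqref{eq:mainlaw} and Theorem~\ref{thm:lower}, it suffices to estimate $\|Ha\|_*^2$. For the upper bound, use $a_r\le a'_r+q\sqrt D/2$ and the mean and variance bounds of Lemma~\ref{lem:moments}. For the lower bound, nonnegativity of $a$ gives
\[
\Ex(Ha)_r^2\ge\max\Big\{\big(\Ex(Ha)_r\big)^2,\ \theta^2\sum_{s<r}(1-\theta)^{2(r-1-s)}\Ex a_s^2\Big\}.
\]
For $r\ge R/2$, the weights of $H$ sum to at least $1-e^{-1/2}$, and their squares sum to at least $c\theta$. Now apply Lemma~\ref{lem:moments} and $a_s\ge\max\{a'_s,q\sqrt D/2\}$.
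\end{proof}

A simpler instance loses a factor that depends on $D$, but it has explicit constants and allows every BER up to $1/2$.

\begin{lemma}\label{lem:quad}
Let $D\ge2$ and $\theta\le1/4$. Suppose that, given $\cF_r$, each bit is wrong with probability exactly $b_r\le1/2$. There is a convex quadratic instance satisfying Assumptions~\ref{as:smooth}--\ref{as:range} with $B=0$ and
\[
G\ge\tfrac1{36}(D-1)L^2M^2\|Hb\|_*^2 .
\]
Suppose in addition that, given $\cF_r$, the bits of each client are flipped independently, and that the clients have either independent or identical errors. Then $\bar G\ge L^2M^2\bar b/(72KE)$.
\end{lemma}
\begin{proof}
See Appendix E.
\end{proof}

One may hope to lower the floor by robust aggregation, momentum or varying server step sizes. To cover all such methods, let a \emph{general server} choose each broadcast vector, and finally an output $\hat\w$, as arbitrary randomized functions of the earlier uploads. The digitalization and the clients remain as in Section~\ref{sec:model}.

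\begin{theorem}\label{thm:minimax}
Let $E=1$, $D\ge6$ and $0<b\le\min\{D^{-2},\sigma_L^2/(L^2M^2D)\}$. There are two instances, each consisting of a strongly convex loss, a gradient estimator and a channel, that satisfy Assumptions~\ref{as:smooth}--\ref{as:ber} with $b_r=b$, $\sigma_G=0$ and $F=L(MDb)^2$, and that have the following property. For all $K$, $R$ and $N$, every general server has
\begin{equation}
\Ex\|\nabla f(\hat\w)\|^2\ge c\,(LMDb)^2
\label{eq:minimax}
\end{equation}
on at least one of them. Under the server \eqref{eq:server}, with $\theta\le1/4$ and $q\sqrt D\le1/48$, both instances also satisfy Assumption~\ref{as:range}.
\end{theorem}
\begin{proof}
See Appendix F.
\end{proof}

\begin{remark}
As $\theta,q\to0$ and $\theta R\to\infty$, the right side of \eqref{eq:main} is at most $42(LMDb)^2+o(1)$. Hence plain averaging attains the floor \eqref{eq:minimax} up to a constant. The channel in Theorem~\ref{thm:minimax} depends on the transmitted vector, which Assumption~\ref{as:ber} permits. The theorem does not cover a server that knows the full error law.
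\end{remark}

\subsection{Optimal Control of the BER and of the Decoding Iterations}
Fix $L$, $M$, $F$, $\sigma_L$, $\sigma_G$, $K$, $E$ and $D\ge2$, and let $R\to\infty$ with $\eta=1/(L\sqrt T)$. Take $4^{-N}=\mathcal O(1/\sqrt T)$, which makes precise the convention of \cite{qu} that rounding is negligible. The schedule $(b_r)$ may depend on $R$. Divide the rounds into windows of length $n=\lceil\sqrt R\,\rceil$, and set
\[
S_j=\sum_{jn\le r<(j+1)n}b_r,\qquad j=0,1,\dots
\]

\begin{corollary}\label{cor:iff}
Uniformly over all instances and channels satisfying Assumptions~\ref{as:smooth}--\ref{as:range},
\begin{align}
G=\mathcal O(1/\sqrt T)\quad&\text{if and only if}\quad\sum_jS_j^2=\mathcal O(R),\label{eq:iff}\\
\bar G=\mathcal O(1/\sqrt T)\quad&\text{if and only if}\quad\sum_rb_r=\mathcal O(\sqrt R).\label{eq:iffbar}
\end{align}
Both conditions remain necessary when the bit errors are independent.
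\end{corollary}
\begin{proof}
Here $\theta=\sqrt{E/R}$, so $1\le\theta n\le2\sqrt E$, and $\theta\le1/4$ for large $R$. The terms $B$, $\theta D\bar b$ and $Dq^2$ are $\mathcal O(1/\sqrt T)$. Statement \eqref{eq:iffbar} follows from \eqref{eq:mainbar} and Lemma~\ref{lem:quad}. Since $\psi_r\le Db_r$, \eqref{eq:main} and Lemma~\ref{lem:quad} show that the left side of \eqref{eq:iff} is equivalent to $\|Hb\|_*^2=\mathcal O(R^{-1/2})$.

For $r$ in window $j$, we have $(Hb)_r\le\theta\sum_{i\le j}e^{1-(j-i)}S_i$. Young's convolution inequality gives
\[
\|Hb\|_*^2\le\frac{Cn\theta^2}{R+1}\sum_jS_j^2 .
\]
As $n\theta^2/(R+1)=\Theta(R^{-3/2})$, this proves sufficiency. Conversely, for $r$ in window $j+1$,
\[
(Hb)_r\ge\theta(1-\theta)^{2n}S_j\ge\theta e^{-8\sqrt E}S_j .
\]
Window $j+1$ lies inside $\{0,\dots,R\}$ unless $j$ is one of the last two windows that contain a round. Those two contribute at most $2n^2=\mathcal O(R)$ to $\sum_jS_j^2$. Squaring and summing over the others proves necessity.
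\end{proof}

\begin{remark}
Condition \eqref{eq:iff} depends on when the errors occur. It holds if every $\lceil R^{1/4}\rceil$-th download is pure noise ($b_r=1/2$) and the others have $b_r\le R^{-1/4}$. Thus order $R^{3/4}$ evenly spaced failures are tolerated. A run of consecutive failures is tolerated only if its length is $\mathcal O(\sqrt R)$.
\end{remark}

\begin{corollary}\label{cor:energy}
The schedule
\begin{equation}
b_r=b_0(r+1)^{-1/4},\qquad\text{that is,}\qquad Q(b_r)=Q(b_0)+\frac\alpha4\ln(r+1),
\label{eq:schedule}
\end{equation}
with fixed $b_0\in(0,1/2]$, satisfies \eqref{eq:iff} and uses $\frac\alpha4R\ln R+\mathcal O(R)$ iterations in total. Every schedule satisfying \eqref{eq:iff} has $\bar b=\mathcal O(R^{-1/4})$ and uses at least $\frac\alpha4R\ln R-\mathcal O(R)$ iterations.
\end{corollary}
\begin{proof}
For \eqref{eq:schedule}, we have $\sum_jS_j^2\le n\sum_rb_r^2=\mathcal O(R)$. The count follows from $\ln R!=R\ln R+\mathcal O(R)$. In general, at most $n$ of the $S_j$ are nonzero, so $\sum_rb_r\le(n\sum_jS_j^2)^{1/2}=\mathcal O(R^{3/4})$. Jensen's inequality then gives $\sum_r\ln(1/b_r)\ge R\ln(1/\bar b)\ge\frac14R\ln R-\mathcal O(R)$.
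\end{proof}

\section{Comparison with Earlier Guarantees}
\label{sec:compare}
Table~\ref{tab:compare} lists the conditions under which each analysis gives the rate $\mathcal O(1/\sqrt T)$. The first row refers to the regime $Nb_r=\mathcal O(1)$, in which the one-error assumption of \cite{qu} is meaningful.

\begin{table}[h]
\caption{BER Requirements and Leading-Order Decoding Cost under \eqref{eq:Q}}
\label{tab:compare}
\centering
\begin{tabular}{|l|l|l|c|c|}
\hline
\textbf{Analysis}&\textbf{Condition}&\textbf{Status}&\textbf{Schedule}&\textbf{Iterations}\\ \hline
Qu \emph{et al.} \cite{qu}, for $\bar G$&$\sum_rb_r=\mathcal O(1)$&Sufficient&$r^{-2}$ (as proposed)&$2\alpha R\ln R$\\ \hline
Mean square bound \cite{qin}&$\sum_rb_r=\mathcal O(\sqrt R)$&Sufficient&$r^{-1/2}$&$\frac\alpha2R\ln R$\\ \hline
This paper, for $\bar G$&$\sum_rb_r=\mathcal O(\sqrt R)$&Necessary and sufficient&$r^{-1/2}$&$\frac\alpha2R\ln R$\\ \hline
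This paper, for $G$&$\sum_jS_j^2=\mathcal O(R)$&Necessary and sufficient&$r^{-1/4}$&$\frac\alpha4R\ln R$\\ \hline
\end{tabular}
\end{table}

The last two rows differ because the average client model contains the decoding errors of the current round, whereas the server's model contains only their filtered effect. The server's model is therefore the better output, and using it costs nothing.

These are worst-case results, and we report no experiments. At a constant BER, the gain over the mean square bound appears when $Db<1$. For $Db\ge1$ and independent errors, \eqref{eq:iid} shows that the mean square order is already correct. The constants in Theorems~\ref{thm:lower} and~\ref{thm:minimax} are small and have not been optimized. Assumption~\ref{as:range}, like its counterpart in \cite{qu}, is a condition on the training trajectory, which we verify for each of our hard instances. Finally, the converses concern the broadcast format and the clients of Section~\ref{sec:model}. They do not apply to redesigned protocols such as those of \cite{zhang,hu,qin}.

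\section{Conclusion}
\label{sec:conc}
We showed that the worst-case effect of downlink bit errors on FL is governed by a moving average of their magnitudes. This gives a necessary and sufficient condition on the BER schedule. It relaxes the required decay from $r^{-2}$ in \cite{qu}, and from $r^{-1/2}$ in mean square analyses, to $r^{-1/4}$, which cannot be relaxed further for this system. With one local step and only a BER bound known, no other server-side algorithm improves the order of the floor at small BER.

\section*{Appendix}

\subsection*{A. Proof of Lemma~\ref{lem:moments}}
All expectations are conditional on $\cF_r$. Since $q\sum_{i<N}2^i=1$, each error word satisfies $0\le qz\le1$ and $\Ex(qz)^2\le\Ex(qz)\le b_r$. Hence
\[
\Ex\|q\mathbf z^k_r\|\le\Ex\|q\mathbf z^k_r\|_1\le Db_r,\qquad \Ex\|q\mathbf z^k_r\|^2\le Db_r .
\]
Jensen's inequality gives the first two claims. Independence across clients gives the variance bound.

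For the lower bounds, let $J$ be the number of flipped most significant bits at client $k$. It is binomial with mean $\lambda=Db_r$, and $\|q\mathbf z^k_r\|\ge\sqrt J/2$. H\"older's inequality gives $\Ex J\le(\Ex\sqrt J)^{2/3}(\Ex J^2)^{1/3}$. As $\Ex J^2\le\lambda+\lambda^2$, we get $\Ex\sqrt J\ge\lambda/\sqrt{1+\lambda}\ge\psi_r/\sqrt2$, so $\Ex a'_r\ge\psi_r/3$. Finally, $\Ex(a'_r)^2\ge K^{-2}\sum_k\Ex\|q\mathbf z^k_r\|^2\ge\lambda/(4K)$. \qed

\subsection*{B. Proof of Lemma~\ref{lem:descent}}
Since $\theta A_r\le(HA)_{r+1}$, we may assume that every $A_r$ is square integrable. All iterates are then square integrable too. Write $\gamma=\eta E$, $\g_r=\nabla f(\w_r)$ and
$\bm\zeta^k_{r,e}=\nabla f_k(\w^k_{r,e};\xi^k_{r,e})-\nabla f_k(\w^k_{r,e})$.
These noise vectors have mean zero given $\cF_r$ and are pairwise uncorrelated.

\emph{Local drift.} Define
\[
X^k_r=\frac1E\sum_{e<E}\|\w^k_{r,e}-\w_r\|,\qquad
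Y^k_r=\frac{\eta(E-1)}2\|\nabla f_k(\w_r)\|+\frac\eta E\sum_{e<E}\Big\|\sum_{j<e}\bm\zeta^k_{r,j}\Big\|,
\]
and let $X_r$ and $Y_r$ be their averages over $k$. By smoothness,
\[
\|\w^k_{r,e}-\w_r\|\le\|\bm\delta^k_r\|+\eta e\|\nabla f_k(\w_r)\|+\theta X^k_r+\eta\Big\|\sum_{j<e}\bm\zeta^k_{r,j}\Big\| .
\]
Averaging over $e$ and $k$ and using $\theta\le1/4$ gives
\begin{equation}
X_r\le\tfrac43(A_r+Y_r).
\label{eq:X}
\end{equation}
We also have $\frac1K\sum_k\|\nabla f_k(\w_r)\|^2\le\|\g_r\|^2+\sigma_G^2$ and $\Ex\|\sum_{j<e}\bm\zeta^k_{r,j}\|^2\le e\sigma_L^2$. Jensen's inequality then yields
\begin{equation}
\|Y\|_*^2\le\tfrac12\eta^2(E-1)^2(G+\sigma_G^2)+\eta^2(E-1)\sigma_L^2 .
\label{eq:Y}
\end{equation}

\emph{Virtual sequence.} The update \eqref{eq:server} reads $\w_{r+1}=\w_r-\gamma(\g_r+\mathbf h_r+\mathbf n_r)$, where
\[
\mathbf h_r=\frac1{KE}\sum_{k,e}\big(\nabla f_k(\w^k_{r,e})-\nabla f_k(\w_r)\big),\qquad
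\mathbf n_r=\frac1{KE}\sum_{k,e}\bm\zeta^k_{r,e}.
\]
Here $\|\mathbf h_r\|\le LX_r$, $\Ex[\mathbf n_r\mid\cF_r]=0$ and $\Ex\|\mathbf n_r\|^2\le\sigma_L^2/(KE)$. Set
\[
\uu_0=0,\qquad \uu_{r+1}=(1-\theta)\uu_r-\gamma\mathbf h_r,\qquad \vv_r=\w_r-\uu_r,\qquad \p_r=\g_r-L\uu_r .
\]
Because $\theta=\gamma L$, we obtain
\begin{equation}
\|\uu_r\|\le(HX)_r,\qquad \vv_{r+1}=\vv_r-\gamma(\p_r+\mathbf n_r).
\label{eq:virtual}
\end{equation}
Define $\vv_{R+1}$ by the same formula with $\mathbf n_R=0$. Both $\vv_r$ and $\p_r$ are $\cF_r$-measurable.

\emph{Descent.} Let $U_r=L\|\uu_r\|$. Then $\|\nabla f(\vv_r)-\g_r\|\le U_r$ and $2\langle\g_r,\p_r\rangle=\|\g_r\|^2+\|\p_r\|^2-U_r^2$. Therefore
\begin{align*}
-\langle\nabla f(\vv_r),\p_r\rangle+\frac\theta2\|\p_r\|^2
&\le-\frac12\|\g_r\|^2+\frac12U_r^2+U_r\|\p_r\|-\frac{1-\theta}2\|\p_r\|^2\\
&\le-\frac12\|\g_r\|^2+\frac76U_r^2 .
\end{align*}
By smoothness, for $r=0,\dots,R$,
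\[
\Ex f(\vv_{r+1})\le\Ex f(\vv_r)-\frac\gamma2\Ex\|\g_r\|^2+\frac{7\gamma}6\Ex U_r^2+\frac{L\gamma^2\sigma_L^2}{2KE}.
\]
Sum over $r$ and apply \eqref{eq:X} and \eqref{eq:virtual}. Since $\frac73\cdot\frac{16}9\cdot2<9$,
\[
G\le\frac{2F}{\eta T}+\frac{L\eta\sigma_L^2}K+9L^2\|HA\|_*^2+9L^2\|Y\|_*^2 .
\]
After substituting \eqref{eq:Y}, the coefficient of $G$ on the right is at most $9\theta^2/2<1/3$. Moving this term to the left proves the bound on $G$.

For the bound on $\bar G$, note that
\[
\|\bar\w_{r,e}-\w_r\|\le A_r+\gamma\|\g_r\|+\theta X_r+\eta\Big\|\frac1K\sum_k\sum_{j<e}\bm\zeta^k_{r,j}\Big\| .
\]
Smoothness and \eqref{eq:X} give $\bar G\le C\big(G+L^2\|A\|_*^2+L^2\|Y\|_*^2+L^2\eta^2(E-1)\sigma_L^2\big)$. The claim follows from \eqref{eq:Y}, the bound on $G$, and $\|HA\|_*\le\|A\|_*$. \qed

\subsection*{C. Proof of Theorem~\ref{thm:upper}}
By Lemma~\ref{lem:moments},
\[
A_r\le M_r\psi_r+M_rq\sqrt D/2+M_r\big(a'_r-\Ex[a'_r\mid\cF_r]\big).
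\]
Apply $H$ to each term. By Minkowski's inequality and Assumption~\ref{as:range}, the first two have $\|\cdot\|_*$-norms at most $M\|H\psi\|_*$ and $Mq\sqrt D/2$. The third term is a martingale difference with second moment at most $M^2Db_r$. As $\theta^2\sum_{j\ge0}(1-\theta)^{2j}\le\theta$, its filtered version has squared norm at most $M^2\theta D\bar b$. Lemma~\ref{lem:descent} now gives \eqref{eq:main}. Lemma~\ref{lem:moments} also gives $\|A\|_*^2\le2M^2D(\bar b+q^2/4)$, which proves \eqref{eq:mainbar}.

For memoryless errors, write $\hat a_r\triangleq M_ra_r=M_r\Ex a_r+M_r(a_r-\Ex a_r)$. The same two arguments give
\begin{equation}
\big(\Ex(H\hat a)_r^2\big)^{1/2}\le M\Big(\Ex(Ha)_r+\sqrt{\operatorname{Var}(Ha)_r}\Big)\le\sqrt2\,M\big(\Ex(Ha)_r^2\big)^{1/2}.
\label{eq:ahat}
\end{equation}
Since $A_r\le\hat a_r$, this proves \eqref{eq:mainlaw}. \qed

\subsection*{D. Proof of Theorem~\ref{thm:lower}}
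We construct a loss for which an error in any direction within one block of coordinates pushes the server in one fixed direction within another block.

\emph{Step 1: A family of instances.} Let $M_0=M/2$, $\Delta=qM_0$ and $\kappa=2^{-12}$. We take $c_0$ small enough that $N\ge2$ and $\theta\le\kappa^2$. Partition the coordinates into two \emph{anchors}, a set $\mathcal X$ of size $\lceil(D-2)/2\rceil\ge D/4$, and a set $\mathcal Y$ of size $\lfloor(D-2)/2\rfloor\ge D/5$. Let $\w_0$ equal $0$ and $M_0$ at the anchors, and let its other entries lie in
\[
I=\big[(2^{N-2}-\tfrac12)\Delta,\ (3\cdot2^{N-2}-\tfrac12)\Delta\big]\subseteq[M_0/6,\,5M_0/6].
\]
The partition and these entries will be chosen in Step 3. For a model $\w$, put
\[
\x=(\w-\w_0)_{\mathcal X},\qquad y=|\mathcal Y|^{-1/2}\sum_{d\in\mathcal Y}(w_d-w_{0,d}),\qquad \vv=(\x,y).
\]
All clients use exact gradients of
\[
f(\w)=\frac L4\left(\kappa^2\|\vv\|^2+\operatorname{dist}(\vv,\mathcal C)^2\right),\qquad \mathcal C=\{(\x,y):\|\x\|\le\kappa y\}.
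\]
The entries of $\vv$ are orthonormal coordinates, so gradient descent in $\w$ is gradient descent in $\vv$. At the server, the anchors never move, and each coordinate in $\mathcal Y$ is displaced by $y_r/\sqrt{|\mathcal Y|}$.

The gradient in $\vv$ is $\frac L2(\kappa^2\vv+P(\vv))$, where $P$ is the projection onto the polar cone of $\mathcal C$:
\[
P(\vv)=\begin{cases}
0,&\|\x\|\le\kappa y,\\
\vv,&\kappa\|\x\|\le-y,\\
\dfrac{\|\x\|-\kappa y}{1+\kappa^2}\,\Big(\dfrac{\x}{\|\x\|},-\kappa\Big),&\text{otherwise.}
\end{cases}
\]
Thus $f$ is convex and $L$-smooth, and $\w_0$ minimizes it. In each of the three cases, $P(\vv)=(\tau\x,\tau'y-s)$ with $\tau,\tau'\in[0,1]$ and $0\le s\le\|\x\|$. In each case we also have $\langle P(\vv),\vv\rangle\ge0$ and $-P_y(\vv)\ge(\kappa\|\x\|-\kappa^2y)/(1+\kappa^2)$. Hence
\begin{equation}
\|\nabla f\|\ge\tfrac12L\kappa^2\|\vv\|,\qquad -\partial_yf\ge L\left(\tfrac14\kappa\|\x\|-\kappa^2\|\vv\|\right).
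\label{eq:cone}
\end{equation}

\emph{Step 2: The range stays bounded.} Let $\Omega_r=\{\|\w_r-\w_0\|_\infty\le M_0/6\}$. We show that every instance in the family satisfies
\begin{equation}
\Ex M_r^2\le M^2,\qquad \Pr(\Omega_r)\ge\tfrac12\qquad\text{for all }r.
\label{eq:range}
\end{equation}
Put $\mu=\kappa^2\theta/4$. By the form of $P$, a client starting at $\tilde\vv=(\tilde\x,\tilde y)$ uploads $(-\nu\tilde\x,\,-\nu'\tilde y+s')$, with $\nu,\nu'\in[\mu,\theta]$ and $0\le s'\le\theta\|\tilde\x\|$. With $\bar\varepsilon_{r,d}=\frac1K\sum_k\varepsilon^k_{r,d}$, inequality \eqref{eq:eps} gives
\begin{align}
|x_{r+1,d}|&\le(1-\mu)|x_{r,d}|+\theta M_r\bar\varepsilon_{r,d},\label{eq:xrec}\\
|y_{r+1}|&\le(1-\mu)|y_r|+\theta\left(\|\x_r\|+2M_ra_r\right).\label{eq:yrec}
\end{align}
We use Rio's inequality \cite{rio}: real martingale differences $Z_s$ satisfy $\|\sum_sZ_s\|_{L^p}^2\le(p-1)\sum_s\|Z_s\|_{L^p}^2$ for $p\ge2$. Take $p=2\ln D$, and suppose inductively that $\|M_s\|_{L^p}\le M$ for all $s<r$.

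Let $\omega_s$ stand for either $\bar\varepsilon_{s,d}$ or $a_s/\sqrt D$. It lies in $[0,2]$, is independent of $\cF_s$, and has mean at most $2\sqrt{c_0}$. Split it into its mean and its centered part. For every $t\le r$,
\begin{equation}
\Big\|\theta\sum_{s<t}(1-\mu)^{t-1-s}M_s\omega_s\Big\|_{L^p}
\le2\sqrt{c_0}\,M\frac\theta\mu+2M\theta\sqrt{\frac p\mu}\le C\sqrt{c_0}\,M,
\label{eq:Lp}
\end{equation}
because $\theta/\mu=4/\kappa^2$ and $p\theta\le2c_0$. Here and in the rest of this step, $C$ does not depend on $c_0$.

Taking a maximum over at most $D$ coordinates costs a factor $D^{1/p}=\sqrt e$ in $L^p$. So \eqref{eq:xrec} and \eqref{eq:Lp} bound the $L^p$-norm of $\|\x_t\|_\infty$ by $C\sqrt{c_0}M$ for all $t\le r$. Next divide \eqref{eq:yrec} by $\sqrt{|\mathcal Y|}\ge\sqrt{D/5}$, and use $\|\x_t\|\le\sqrt D\|\x_t\|_\infty$ and \eqref{eq:Lp}. This gives a bound of the same form for $y_r/\sqrt{|\mathcal Y|}$. For small enough $c_0$, the $L^p$-norm of $\|\w_r-\w_0\|_\infty$ is therefore at most $M_0/12$. Since $M_r\le M_0+2\|\w_r-\w_0\|_\infty$, the induction closes. Markov's inequality completes the proof of \eqref{eq:range}.

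\emph{Step 3: Choosing an instance.} Several flips in one word can nearly cancel, depending on the word that was sent. We need a lower bound on their effect that does not depend on the trajectory. For $d\in\mathcal X$ and the error word $z=z^k_{r,d}$, let $m^k_{r,d}$ be the distance from $w_{0,d}$ to the set
\[
\Lambda(z)=\begin{cases}\Delta\mathbb Z,&z=0,\\ \Delta(2^i\mathbb Z-\frac12),&2^i\le z<2^{i+1}.\end{cases}
\]
Put $m^k_{r,d}=0$ for $d\notin\mathcal X$.

On $\Omega_r$, the anchors are the extreme entries of $\w_r$, so the grid is $\{j\Delta\}$. If $z=0$, the decoded value lies in $\Lambda(z)$. Otherwise $\lfloor j/2^i\rfloor\ne\lfloor(j\oplus z)/2^i\rfloor$, so a point of $\Lambda(z)$ lies in the closed interval between $w_{r,d}$ and the decoded value. In both cases $|\tilde x^k_{r,d}|+|x_{r,d}|\ge m^k_{r,d}$, where the tilde denotes the decoded model. With $t_r=\frac1K\sum_k\|\mathbf m^k_r\|$ and $t'_r=t_r\mathbf 1_{\Omega_r}$, it follows that
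\begin{equation}
\frac1K\sum_k\|\tilde\x^k_r\|\ge t'_r-\|\x_r\| .
\label{eq:seen}
\end{equation}

Now fix all error words. Draw the partition uniformly, and draw the non-anchor entries of $\w_0$ uniformly from $I$. The length $2^{N-1}\Delta$ of $I$ is a multiple of the period of every $\Lambda(z)$. The mean distance to $\Lambda(z)$ is thus a quarter of that period, which is at least $\Delta(z+\frac12)/8$. Each coordinate belongs to $\mathcal X$ with probability at least $1/4$, so the mean of $m^k_{r,d}$ is at least $M_0\varepsilon^k_{r,d}/32$. By Jensen's inequality, the mean of $t_r$ is at least $M_0a_r/32$, and the mean of $(Ht)_r^2$ is at least $(M_0/32)^2(Ha)_r^2$. The law of the error words is the same for all instances. Hence some instance satisfies $\|Ht\|_*\ge M\|Ha\|_*/64$, and we fix it.

For this instance, $t_r$ is independent of $\cF_r$, while $\Omega_r\in\cF_r$. By \eqref{eq:range}, $\Ex t_r\le2\Ex t'_r$ and $\Ex t_r^2\le2\Ex(t'_r)^2$. Splitting the second moment into squared mean and variance, and using $t'\ge0$, gives
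\[
\Ex(Ht)_r^2\le4\big(\Ex(Ht')_r\big)^2+2\theta^2\sum_{s<r}(1-\theta)^{2(r-1-s)}\Ex(t'_s)^2\le6\,\Ex(Ht')_r^2 .
\]
Consequently,
\begin{equation}
\|Ht'\|_*\ge M\|Ha\|_*/160 .
\label{eq:tprime}
\end{equation}

\emph{Step 4: The errors accumulate.} Gradient descent with $\eta\le1/L$ on a convex $L$-smooth function does not increase the distance to a minimizer. All local iterates started at $\tilde\vv$ therefore stay within $\theta\|\tilde\vv\|$ of $\tilde\vv$. By \eqref{eq:cone} and $\theta\le\kappa^2$, the $y$-component of the upload is at least
\[
\theta\left(\tfrac14\kappa\|\tilde\x\|-\kappa^2\|\tilde\vv\|\right)-\theta^2\|\tilde\vv\|\ge\theta\left(\tfrac14\kappa\|\tilde\x\|-2\kappa^2\|\tilde\vv\|\right).
\]
Average over the clients, and use \eqref{eq:seen}, $\frac1K\sum_k\|\tilde\vv^k_r\|\le\|\vv_r\|+\hat a_r$ and $y_r\ge-\|\vv_r\|$. This yields
\[
y_{r+1}\ge(1-\theta)y_r+\theta\left(\tfrac14\kappa t'_r-2\kappa^2\hat a_r-2\|\vv_r\|\right).
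\]
Unrolling from $y_0=0$ and taking norms gives $\frac\kappa4\|Ht'\|_*\le3\|\vv\|_*+2\kappa^2\|H\hat a\|_*$. By \eqref{eq:tprime} and \eqref{eq:ahat},
\[
3\|\vv\|_*\ge\Big(\frac\kappa{640}-3\kappa^2\Big)M\|Ha\|_*\ge\frac{\kappa M}{1280}\|Ha\|_* .
\]
Finally, $G\ge(L\kappa^2/2)^2\|\vv\|_*^2$ by \eqref{eq:cone}. \qed

\subsection*{E. Proof of Lemma~\ref{lem:quad}}
Let $s(\w)$ be the mean of the last $D-1$ entries of $\w$, and let $s_0=M/3$. All clients use exact gradients of
\[
f(\w)=\tfrac L2(D-1)(s(\w)-s_0)^2,\qquad\text{with}\qquad \w_0=(0,s_0,\dots,s_0).
\]
This loss is $L$-smooth, and $\|\nabla f(\w)\|^2=L^2(D-1)(s(\w)-s_0)^2$. The server's model always has the form $(0,s_r,\dots,s_r)$. If $s_r>0$, then $M_r=s_r$, and each of the last $D-1$ entries is sent as the all-one word. Such an entry is decoded as $s_r(1-qz)$.

Let $\bar z_r\in[0,1]$ be the average of $qz^k_{r,d}$ over all $k$ and all $d\ge2$, so that $\Ex[\bar z_r\mid\cF_r]=b_r$. With $\nu=1-(1-\eta L)^E\in[\theta/2,\theta]$,
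\begin{equation}
s_{r+1}-s_0=(1-\nu)(s_r-s_0)+\nu s_r\bar z_r .
\label{eq:srec}
\end{equation}
By induction, $s_r\ge s_0$. Taking expectations gives $\Ex s_r-s_0\ge\frac12s_0(Hb)_r$, which proves the bound on $G$.

To check Assumption~\ref{as:range}, rewrite \eqref{eq:srec} as $s_{r+1}=(1-\nu(1-\bar z_r))s_r+\nu s_0$. The conditional mean square of the factor is at most $1-\nu(2-\nu)(1-b_r)\le(1-\nu/3)^2$. Hence $\|s_{r+1}\|_{L^2}\le(1-\nu/3)\|s_r\|_{L^2}+\nu M/3$, and so $\|s_r\|_{L^2}\le M$ for all $r$.

Under the additional independence, the most significant bits alone give $\operatorname{Var}(\bar z_r\mid\cF_r)\ge b_r/(8K(D-1))$. Since $s(\bar\w_{r,0})=s_r(1-\bar z_r)$, we get $\Ex\|\nabla f(\bar\w_{r,0})\|^2\ge L^2s_0^2b_r/(8K)$. Keeping only the terms with $e=0$ proves the bound on $\bar G$. \qed

\subsection*{F. Proof of Theorem~\ref{thm:minimax}}
The first instance has exact gradients and a noisy channel. The second has a perfect channel, and its gradient noise imitates the channel of the first.

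\emph{The losses.} Let $h=M/3$, $\w_0=h(\ee_1-\ee_2)$ and $\vv=\w-\w_0$. Fix a smooth radial function $\chi:\mathbb R^D\to[0,1]$ that equals $1$ on the ball of radius $1/4$ and vanishes outside the ball of radius $1/2$. With a fixed radial profile, the norms of its gradient and Hessian are bounded independently of $D$.

Let $m=\lfloor(D-4)/2\rfloor\ge D/7$, $I_1=\{5,\dots,4+2m\}$ and $I_2=\{3,4\}$. For $d\in I_i$, set $\mathbf c_d=\pm\kappa Lh\,\ee_i$, using each sign on half of $I_i$. If $D$ is odd, set $\mathbf c_D=0$. With $\rho=\kappa'LhDb$ and $\ell=16\rho/L$, define
\begin{align*}
f^{(0)}(\w)&=\frac L4\|\vv\|^2+\sum_{d\ge3}\ \sum_{\p=\w_0\pm h\ee_d}\chi\Big(\frac{\w-\p}h\Big)\langle\mathbf c_d,\w-\p\rangle,\\
\phi(\w)&=\rho\ell\sin(v_1/\ell)\,\chi(4\vv/h),\qquad\qquad f^{(1)}=f^{(0)}+\phi .
\end{align*}
The summands in $f^{(0)}$ have disjoint supports and Hessians of norm at most $C\kappa L$. Choose an absolute constant $\kappa\le1/8$ so that this is at most $L/8$. Next,
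\[
\|\nabla^2\phi\|\le\frac L{16}+\frac{C\rho}h+\frac{C\rho\ell}{h^2},\qquad
\big\|\nabla\phi-\rho\cos(v_1/\ell)\chi(4\vv/h)\ee_1\big\|\le\frac{C\rho\ell}h\le C(\kappa')^2Lhb,
\]
where the last step uses $D^2b\le1$. A small absolute constant $\kappa'\le1$ thus ensures
\begin{equation}
\|\nabla^2\phi\|\le\frac L8,\qquad|\partial_1\phi|\le\frac{m\kappa Lhb}2,\qquad|\partial_d\phi|\le\frac{\kappa Lhb}2\quad(d\ge2).
\label{eq:phi}
\end{equation}
The Hessians of both losses then have eigenvalues in $[L/4,3L/4]$. Moreover, $\nabla f^{(0)}(\w_0)=0$ and $\nabla f^{(1)}(\w_0)=\rho\ee_1$. The initial gaps are therefore at most $2\rho^2/L\le L(MDb)^2$.

\emph{A random map $\x\mapsto\x'$.} If $\|\x-\w_0\|>h/8$, put $\x'=\x$. Otherwise, $x_1=\max(\x)$ and $x_2=\min(\x)$, and for $d\ge3$ both $x_1-x_d$ and $x_d-x_2$ lie in $[3h/4,5h/4]$. In this case, select at most one index $d\ge3$, taking $d$ with probability $b\lambda_d$, where
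\[
\lambda_d=\frac12+\frac{\langle\mathbf c_d,\nabla\phi(\x)\rangle}{b\,|I_i|\,(\kappa Lh)^2}\qquad(d\in I_i),
\]
and $\lambda_D=1/2$ if $D$ is odd. By \eqref{eq:phi}, $\lambda_d\in[1/4,3/4]$, so these probabilities sum to at most $Db\le1$. Replace the selected entry by $x_1$ or $x_2$ at random, so that the conditional mean of $x'_d-x_d$ is $2\partial_d\phi(\x)/(Lb\lambda_d)$. This is possible because, by \eqref{eq:phi}, that number has absolute value at most $h/2$.

When $d$ is selected, $\x'$ lies within $\sqrt2h/8<h/4$ of one of the points $\w_0\pm h\ee_d$, while $\x$ lies outside the supports of all the summands. Hence
\[
\nabla f^{(0)}(\x')-\nabla f^{(0)}(\x)=\tfrac L2(x'_d-x_d)\ee_d+\mathbf c_d,
\]
and this vector has norm at most $Lh$. The signs of the $\mathbf c_d$ are balanced, so $\sum_db\lambda_d\mathbf c_d=\partial_1\phi(\x)\,\ee_1+\partial_2\phi(\x)\,\ee_2$. Also, $\nabla\phi(\x)=0$ when $\|\x-\w_0\|>h/8$. For every $\x$ we therefore have
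\begin{equation}
\Ex\nabla f^{(0)}(\x')=\nabla f^{(1)}(\x),\qquad
\Ex\|\nabla f^{(0)}(\x')-\nabla f^{(0)}(\x)\|^2\le DbL^2h^2\le\sigma_L^2 .
\label{eq:mimic}
\end{equation}

\emph{The instances.} In instance 0, all clients use exact gradients of $f^{(0)}$. The channel applies the random map to the rounded broadcast $\x$, independently at each client. It does so by overwriting the selected word with all ones or all zeros, so each bit is wrong with probability at most $b$. In instance 1, all clients have the loss $f^{(1)}$, and the channel makes no errors. The gradient estimator at $\x$ is $\nabla f^{(0)}(\x')$. By \eqref{eq:mimic}, it is unbiased and has variance at most $\sigma_L^2$.

For every broadcast, the uploads have the same joint law in the two instances. Hence so does $\hat\w$. For every $\w$, we have $\|\nabla f^{(0)}(\w)\|\ge L\|\vv\|/4$ and $\|\nabla f^{(1)}(\w)\|\ge\rho-L\|\vv\|$. By the Cauchy--Schwarz inequality,
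\[
\|\nabla f^{(0)}(\w)\|^2+\|\nabla f^{(1)}(\w)\|^2\ge\rho^2/17 .
\]
One of the instances thus has $\Ex\|\nabla f(\hat\w)\|^2\ge\rho^2/34$, which is \eqref{eq:minimax}.

\emph{The range under the server \eqref{eq:server}.} In both instances, each upload has the form $-\eta\nabla f^{(0)}(\x')$. Suppose that $\|\w_r-\w_0\|\le h/2$. Then $M_r\le3h=M$, and the rounding error has norm at most $q\sqrt DM/2\le h/32$. An exact gradient step on $f^{(0)}$ contracts the distance to $\w_0$ by the factor $1-\theta/4$. If no index is selected at any client, then
\[
\|\w_{r+1}-\w_0\|\le(1-\theta/4)h/2+\theta h/32\le h/2 .
\]
Otherwise $\|\w_r-\w_0\|\le h/8+h/32$, and
\[
\|\w_{r+1}-\w_0\|\le5h/32+\theta(h/32+5h/4)\le h/2 .
\]
By induction, $M_r\le M$ for all $r$. \qed

\end{document}
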